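# A Short Proof of the Gap Theorem for Decentralized ADMM Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeon, Ferdous, Rahman and Walid average private models by running ADMM in groups of size $s$, so that two users share a group at most once in any $t_g$ consecutive iterations. Their main theorem states that, if $s>t_g/(t_g-1)$, a model is revealed after $T_p=2t_g$ iterations. We derive it from one observation: up to a public correction, a user's messages are values of a single line whose intercept is that user's model. The proof covers all parameters of the theorem and needs no rank assumption. We keep the two conventions of the original proof: time is counted in multiples of $t_g$, and the group sums examined are those containing the target. We show that neither convention can be dropped. In particular, the frequently used reading in the original paper, that $2t_g-1$ iterations are safe, is false. Against a user who exploits every message it receives, the gap alone guarantees exactly two iterations.

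## I. Introduction

In federated learning [2], sites such as hospitals or factories train a common model by averaging their local models. A local model can expose the data behind it, so the sites would like to obtain the average without disclosing its terms.

Jeon et al. [1] compute this average without a server, using the Alternating Direction Method of Multipliers (ADMM) [3]. Individual messages stay inside small groups, and only group sums are published. A *gap* constraint limits how often two users share a group. Their main result [1, Theorem III.2] identifies the time at which a model is revealed as twice the gap.

The argument in [1] counts the unknowns in a system of $3T$ equations describing $T$ iterations. It takes the system to be uniquely solvable once it is square, and it uses a second count to discard $T$ further equations. The ranks behind these counts are not checked. We know of no other proof. We avoid both counts by solving the ADMM recurrence once. This paper makes three contributions.

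- We show that each user's messages lie on a line (Section II).
- We deduce the theorem (Section III). Two values determine a line, whereas one value leaves its intercept free.
- We show that two broader readings of the theorem are false, and we find the exact guarantee that the gap gives when all received messages are used (Section IV). The main proof does not depend on this part.

## II. ADMM Averaging in Closed Form

### A. The Protocol

Each of $n$ users $u$ has two secret inputs: a model $w_u$ and an initial dual variable $\lambda_u^0$. All operations act coordinatewise, so we take these to be real numbers. The penalty $\rho>0$ is public, and $z^0=0$. Iteration $i\ge1$ computes

$$
\begin{aligned}
x_u^i&=\frac{2w_u-\lambda_u^{i-1}+\rho z^{i-1}}{2+\rho}, &\qquad y_u^i&=x_u^i+\frac{\lambda_u^{i-1}}{\rho},\\
z^i&=\frac1n\sum_u y_u^i, & \lambda_u^i&=\lambda_u^{i-1}+\rho\,(x_u^i-z^i).
\end{aligned}
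\tag{1}
$$

Communication in iteration $i$ follows a public partition $\pi_i$ of the users into groups of size $s$. User $u$ sends the *message* $y_u^i$ to its own group. Each group publishes the sum of its messages, from which everyone obtains $z^i$.

### B. The Line of a User

By a *line* we mean a polynomial of degree at most one. Put

$$
a=\frac{2}{2+\rho},\qquad f_u(X)=(1-X)\,w_u+X\,\frac{\lambda_u^0}{2}.
$$

Since $w_u=f_u(0)$ and $\lambda_u^0=2f_u(1)$, choosing the inputs of $u$ is the same as choosing the line $f_u$. Since $0<a<1$, the powers $a,a^2,\dots$ are distinct and nonzero.

**Lemma II.1.** *For all $u$ and $i\geq 1$,*

$$
y_u^i=\tfrac{2}{\rho}\,f_u(a^i)+b_i, \tag{2}
$$

*where the public numbers $b_i$ are given by $b_0=0$ and $b_i=ab_{i-1}+(1-2a)z^{i-1}$.*

*Proof.* Set $y_u^0=\lambda_u^0/\rho$, so that (2) holds for $i=0$. Then $\lambda_u^i=\rho(y_u^i-z^i)$ for all $i\ge0$, and (1) gives

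$$
y_u^i=a\,y_u^{i-1}+a\,w_u+(1-2a)z^{i-1}.
$$

The right side of (2) obeys the same recurrence, because $f_u(aX)=af_u(X)+(1-a)w_u$ and $\frac2\rho(1-a)=a$. ∎

Thus seeing $y_u^i$ amounts to seeing $f_u(a^i)$, and likewise for sums of messages. Induction on $i$ in (2) also gives the following rule.

> **Shift rule.** Add a line $h_u$ to each $f_u$, where $\sum_u h_u=0$. Then no $z^i$ changes, and $y_u^i$ changes by $\frac2\rho h_u(a^i)$.

Indeed, if $z^0,\dots,z^{i-1}$ are unchanged then so is $b_i$, and the changes in the messages of iteration $i$ add up to zero.

## III. Privacy Under the Gap Constraint

### A. The Threat Model

An honest-but-curious user $k$ obeys the protocol and tries to compute the model of a target $k'\ne k$. Two users *meet* in an iteration if they are in the same group. Let $g_i$ be the group of $k'$ in iteration $i$.

**Definition III.1 (Gap).** The schedule $\pi_1,\pi_2,\dots$ has gap $t_g\ge2$ if any two users meet at most once in any $t_g$ consecutive iterations.

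**Definition III.2 (Target view).** After $T$ iterations, the target view consists of the inputs of $k$ and, for each $i\le T$:

- the consensus value $z^i$;
- the sum of the messages in $g_i$;
- the individual messages in $g_i$, if $k\in g_i$.

A view *reveals* $w_{k'}$ if it determines $w_{k'}$. It *hides* $w_{k'}$ if, for every run and every real $\delta$, some run has the same view and target model $w_{k'}+\delta$.

The target view contains all the data used in the proof in [1]. That proof lets $T$ range over multiples of $t_g$ and takes the attacker's best case, in which $k$ and $k'$ meet once every $t_g$ iterations. Accordingly, $T_p$ is the least multiple of $t_g$ at which the target view of such a pair reveals $w_{k'}$.

### B. Proof of the Gap Theorem

**Theorem III.1.** *Assume $s>t_g/(t_g-1)$. For every pair $k\neq k'$, the target view hides $w_{k'}$ after $t_g$ iterations, and reveals it once the pair has met twice. Hence $T_p=2t_g$.*

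*Proof.* Two meetings give $k$ two values of the line $f_{k'}$, and therefore $f_{k'}(0)=w_{k'}$.

Now consider the first $t_g$ iterations. The pair meets in at most one of them. Call it $r$, taking $r=1$ if there is none. Given $\delta$, we add to $f_{k'}$ the line

$$
\ell(X)=\delta\,(1-X/a^r). \tag{3}
$$

This moves $w_{k'}$ by $\delta$ and preserves $f_{k'}(a^r)$. It remains to preserve the sums.

Whenever possible, pick $m_i\in g_i\setminus\{k,k'\}$, and let $I$ be the set of $i\le t_g$ for which this can be done. By the gap, $m_i$ lies in none of the other groups $g_j$ with $j\le t_g$. The hypothesis says that either $s\ge3$, or $s=2$ and $t_g\ge3$. In both cases $I$ contains every $i\ne r$, and $|I|\ge2$. The lines $X-a^i$ with $i\in I$ therefore span all lines, so we can write

$$
\sum_{i\in I}c_i\,(X-a^i)=(|I|-1)\,\ell .
$$

Take

$$
h_{k'}=\ell,\qquad h_{m_i}=c_i\,(X-a^i)-\ell\quad(i\in I),\qquad h_u=0\ \text{ otherwise}.
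$$

These lines sum to zero, so the shift rule applies and no $z^i$ changes. In iteration $i$, only $k'$ and $m_i$ can change their messages within $g_i$, and they do so by $\frac2\rho\ell(a^i)$ and $-\frac2\rho\ell(a^i)$. For $i\neq r$ the changes cancel in the group sum. For $i=r$ they are zero. The target view is thus unchanged. ∎

This also settles the linear system of [1] as it is written there. At $T=t_g$, the runs just constructed give solutions with every value of $w_{k'}$, group-sum equations included. At $T=2t_g$, the target's own $3T$ equations imply (2), so they determine $f_{k'}$ and with it all of the target's variables.

As in [1], privacy here concerns exact recovery in one aggregation, with the initial dual variables treated as unconstrained unknowns. It is not a statistical guarantee. For example, if $\lambda_u^0$ is known to lie in $[0,1)$, then $y_u^1=a(w_u+\lambda_u^0/\rho)$ confines $w_u$ to an interval of length $1/\rho$.

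## IV. The Role of the Group Construction

The algorithm of [1] uses a *cyclic* schedule, meaning that $\pi_{i+t_g}=\pi_i$. We show that both conventions in the definition of $T_p$ are necessary, even for such schedules.

### A. Stopping Within a Period

Sections IV and VI of [1] read the theorem as protecting all models for $2t_g-1$ iterations. This fails for every cyclic schedule with $s\ge 2$. Two users who meet in iteration $1$ meet again in iteration $t_g+1\le 2t_g-1$, and each then knows the other's line. For the nine-user schedule of [1], which has gap $4$, models are therefore revealed by iteration $5$.

### B. Using All Group Sums

The *full view* of $k$ consists of its inputs, the messages in its own groups, and all published group sums. With this view, the time of disclosure is no longer determined by $s$ and $t_g$.

Our examples use the *grid schedule*. Its users are the points of $\mathbb Z_s^{t_g}$. For $1\le i\le t_g$, two users share a group of $\pi_i$ when they agree outside coordinate $i$. Repeating these partitions gives a cyclic schedule with gap $t_g$.

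**Theorem IV.1.** *Let $s,t_g\ge2$. For schedules with group size $s$ and gap $t_g$, the full view has the following properties.*

1. *For every schedule and every pair $k\ne k'$, it hides $w_{k'}$ after two iterations.*
2. *For some cyclic schedule and some pair, it reveals $w_{k'}$ after three iterations.*
3. *For the grid schedule and every pair, it hides $w_{k'}$ after $t_g$ iterations. So $T_p=2t_g$ holds on the grid even for the full view.*

*Proof.* **Part 1.** Write $\{1,2\}=\{i,r\}$, where $k$ and $k'$ do not meet in iteration $i$. Pick $m\in g_i\setminus\{k'\}$. Apply the shift rule with $h_{k'}=\ell$ and $h_m=-\ell$, where $\ell$ is given by (3), and with all other $h_u=0$. No message changes in iteration $r$. In iteration $i$, the two changes cancel inside a group that does not contain $k$.

**Part 2.** For $t_g=2$, apply Section IV-A to the grid. For $t_g\ge3$, run three copies of the grid side by side, on disjoint sets $A$, $B$ and $C$. Pick $p\in A$, $k\in B$ and $k'\in C$. Let $v$ and $v'$ be users whom $k$ meets in $\pi_1$ and $\pi_3$ respectively, so that $v\ne v'$. Make two changes in every period.

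- In $\pi_1$, exchange $k'$ and $v$.
- In $\pi_3$, move $k'$ to the place of $p$, move $p$ to the place of $v'$, and move $v'$ to the place of $k'$.

The new meetings in $\pi_1$ join $k'$ to users of $B$, and $v$ to users of $C\setminus\{k'\}$. Those in $\pi_3$ join $k'$ to users of $A$, $p$ to users of $B$, and $v'$ to users of $C\setminus\{k'\}$. Each joins two different copies, and no pair occurs twice. So the gap is still $t_g$.

The set $A$ is a union of groups in both $\pi_1$ and $\pi_2$. Hence $k$ learns two values of the line $F=\sum_{u\in A}f_u$, and so learns $F$. In $\pi_3$, the set $(A\setminus\{p\})\cup\{k'\}$ is a union of groups, so $k$ learns

$$
F(a^3)-f_p(a^3)+f_{k'}(a^3).
$$

Since $k$ meets $p$ in that iteration, it obtains $f_{k'}(a^3)$. It already has $f_{k'}(a)$ from meeting $k'$ in iteration $1$. These two values determine $w_{k'}$.

**Part 3.** Choose a coordinate $r$ in which $k$ and $k'$ differ, and take $\ell$ from (3). Let $e_j$ denote the $j$-th unit vector. For each $J\subseteq\{1,\dots,t_g\}\setminus\{r\}$, add $(-1)^{|J|}\ell$ to the line of the user $k'+\sum_{j\in J}e_j$. These shifts sum to zero, leave $k$ alone, and move $w_{k'}$ by $\delta$.

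No message changes in iteration $r$. In an iteration $i\ne r$, the users indexed by $J$ and $J\cup\{i\}$, for $i\notin J$, share a group and their changes cancel. None of them is in the group of $k$, since they all differ from $k$ in coordinate $r$. ∎

Parts 1 and 2 show that two iterations is the best guarantee that follows from $s$ and $t_g$ alone. The main training experiments of [1] use two iterations per aggregation, so Part 1 applies to their schedules.

## V. Related Work

The protocol, the gap and the statement $T_p=2t_g$ are due to Jeon et al. [1]. Their Lemma III.1 recovers a model from its messages in two consecutive iterations, using the identity $\lambda_u^i=\rho(y_u^i-z^i)$. It is the closest precursor of our Lemma II.1, which handles any two iterations. Kang et al. [4] also study consensus optimization with groups drawn from Kirkman triple systems.

Hiding a secret as the intercept of a line is Shamir's secret sharing with threshold two [5]. Our observation is that the iteration (1) produces such shares, over the reals, by itself. Proving privacy by changing one input and compensating at another user is also an established method; see Wang [6, Theorem 2], whose notion of privacy matches our notion of hiding. Li et al. [7] develop the use of initial dual variables as masks in distributed optimization.

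El Mrini et al. [8] reconstruct the inputs of distant nodes in gossip averaging by solving the attacker's linear system. Dekker et al. [9] show that overlapping private sums can expose individual values. The attack in Theorem IV.1 is an explicit instance of this phenomenon under the gap constraint. Averaging along the axes of a grid is a known communication pattern, used for example in [10].

## VI. Conclusion

Each user in ADMM averaging sends successive values of one line. This fact gives a short and complete proof of $T_p=2t_g$ in the setting in which that theorem was derived. It also shows where the theorem stops: a cyclic schedule reveals some model by iteration $t_g+1$, and a user who combines all group sums may succeed at iteration three. Protection beyond two iterations needs more structure than the gap, and the grid is one schedule that has it.

## References

[1] B. Jeon, S. M. Ferdous, M. R. Rahman, and A. Walid, "Privacy-preserving decentralized aggregation for federated learning," arXiv:2012.07183, 2020. Also in *IEEE INFOCOM Workshops*, 2021. Numbering refers to the arXiv version.

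[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, no. 1, pp. 1–122, 2011.

[4] S. J. Kang, J. Y. Chun, G. Noh, and I. R. Jeong, "Efficient distributed consensus optimization based on patterns and groups for federated learning" (in Korean), *Journal of Internet Computing and Services*, vol. 23, no. 4, pp. 73–85, 2022.

[5] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, no. 11, pp. 612–613, 1979.

[6] Y. Wang, "Privacy-preserving average consensus via state decomposition," arXiv:1902.09576, 2019.

[7] Q. Li, R. Heusdens, and M. G. Christensen, "Privacy-preserving distributed optimization via subspace perturbation: A general framework," arXiv:2004.13999, 2020.

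[8] A. El Mrini, E. Cyffers, and A. Bellet, "Privacy attacks in decentralized learning," in *ICML*, 2024. arXiv:2402.10001.

[9] F. W. Dekker, Z. Erkin, and M. Conti, "Topology-based reconstruction prevention for decentralised learning," arXiv:2312.05248, 2023.

[10] M. Ryabinin, E. Gorbunov, V. Plokhotnyuk, and G. Pekhimenko, "Moshpit SGD: Communication-efficient decentralized training on heterogeneous unreliable devices," in *NeurIPS*, 2021.
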